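# A Short Proof of Exact Subgroup Recovery in the Semiparametric Additive Mixed Effect Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bo and Zhang (2021) identify covariate-specific subgroups in longitudinal data by applying $k$-means to subject-level spline coefficients. Their main theorem says that the true partition is recovered with probability tending to one when these coefficients are consistent. We prove it from one elementary inequality, without matching estimated centers to true ones and without any consistency theory for $k$-means. Two hypotheses of the theorem have to be made precise, and we show that it is false under their weaker readings. The proof also covers approximate $k$-means and a data-driven number of clusters. For independent covariates, we further verify the consistency hypothesis and derive the rate of the backfitting estimator.

**Keywords:** subgroup identification, exact recovery, $k$-means, additive model, backfitting

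## 1 Introduction

Subjects in a longitudinal study may respond to a covariate in a few distinct ways, and the grouping may change from one covariate to the next. Bo and Zhang (2021) estimate such a structure by alternating spline fits with $k$-means. Their theory culminates in their Theorem 3, which states that all subjects are classified correctly with probability tending to one.

One route to such a statement is the consistency theory of $k$-means, begun by Pollard (1981) and extended to spline coefficients by Abraham et al. (2003). Bo and Zhang invoke the latter result. However, convergence of the centers does not by itself control all $n$ labels. Exact classification has been proved in related panel models by Bonhomme and Manresa (2015), Vogt and Linton (2017) and Yu et al. (2022). Liu et al. (2020) treat an overspecified number of groups, and Nishi (2025) studies small groups.

A second route is deterministic and comes from spectral clustering; see Lei and Rinaldo (2015) and Su et al. (2020). The shortest earlier argument known to us, and the closest to ours, is the proof of Theorem 2.6 in Lyzinski et al. (2014). It places disjoint balls around the true centers and shows by contradiction, through a Frobenius norm estimate, that each ball contains an estimated center. It then matches centers to balls and reads off the labels.

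We share with that proof the comparison with the true centers and the idea that a large group cannot be far from every estimated center. Our simplification is to apply this idea directly to the data points. Some member of each true group is close to a center, so all its members are. Every estimated cluster therefore has small diameter and cannot meet two groups. The balls, the norm estimate and the matching become unnecessary.

This paper makes three contributions. First, it gives this proof, which consists of Lemma 1 and the proof of Theorem 1 in the Appendix. Second, it shows by counterexamples why the hypotheses are read as they are. Third, it verifies the consistency hypothesis for independent covariates and proves a corrected form of the rate in Bo and Zhang's Theorem 2. The first contribution does not depend on the other two.

Section 2 recalls the model and the algorithm, and Section 3 states the results. Section 4 contains the counterexamples and Section 5 a discussion. The theorems are proved in the Appendix.

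## 2 Methods

### 2.1 The model

For independent subjects $i=1,\dots,n$ and visits $t=1,\dots,n_i$, let
$$
Y_{it}=S_i'\beta+\sum_{j=1}^p f_{ij}(X_{itj})+u_{it},\qquad u_{it}=Z_{it}'b_i+\varepsilon_{it}. \tag{1}
$$
Here $S_i$ contains baseline covariates, $X_{itj}\in[0,1]$, and the random effects $b_i$ and errors $\varepsilon_{it}$ have mean zero. For each $j$ there is an unknown partition $\Omega_j=\{\Omega_{1,j},\dots,\Omega_{m_j,j}\}$ of the subjects, with $f_{ij}=h_{kj}$ for $i\in\Omega_{k,j}$. The functions $h_{1j},\dots,h_{m_jj}$ are distinct and satisfy $Eh_{kj}(X_{itj})=0$. These functions, $p$ and $m_j$ do not depend on $n$.

Let $N_1,\dots,N_{J+d+1}$ be the B-splines of fixed degree $d$ with $J=J_n$ interior knots. They are nonnegative, sum to one, and are each supported on at most $d+1$ knot intervals. Put
$$B=(J+1)^{1/2}(N_1,\dots,N_{J+d+1})'.$$
The scale factor has no effect on the clustering. Let $\gamma_{ij}$ be the coefficient vector of a mean-zero spline closest to $f_{ij}$ in the supremum norm, chosen identically within each subgroup.

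### 2.2 Subgroup identification algorithm

Let $\mathbf B_{ij}$ have rows $B(X_{itj})'$, and let $\mathbf V_i$ be a working covariance matrix. All fits use generalized least squares (GLS) with weights $\mathbf V_i^{-1}$. We impose the model's mean-zero constraint on each fitted component.

**Initial estimates.** Model (1) is fitted with a single group. This gives $\widehat\beta$ and starting coefficients $\bar\gamma_{ij}$ that do not depend on $i$.

**Backfitting and subgroup pursuit.** One *sweep* performs the following steps for $j=1,\dots,p$ in turn.

1. For each subject, regress $\mathbf W_{ij}=\mathbf Y_i-\mathbf 1S_i'\widehat\beta-\sum_{l\ne j}\mathbf B_{il}\bar\gamma_{il}$ on $\mathbf B_{ij}$, obtaining $\widehat\gamma_{ij}$.
2. Choose centers $\mu_1,\dots,\mu_k$ and labels $a(i)$ to minimize
$$Q=\sum_{i=1}^n\|\widehat\gamma_{ij}-\mu_{a(i)}\|^2. \tag{2}$$
The nonempty label classes form the partition $\widehat\Omega_j$.
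3. Repeat the regression of step 1, pooling the subjects of each cluster. Replace $\bar\gamma_{ij}$ by the coefficient of the cluster containing $i$, and set $\widehat f_{ij}=B'\bar\gamma_{ij}$.

The algorithm stops when two consecutive sweeps give the same partitions. A minimizer of (2) assigns every subject to a nearest center, since otherwise changing one label would lower $Q$.

## 3 Asymptotic properties

Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the norm of $L_2[0,1]$. Limits are taken as $n\to\infty$ and $n_0=\min_i n_i\to\infty$. Positive constants $c,C$ may change from line to line. We number the conditions as Bo and Zhang do.

- **(A1)** Each $h_{kj}$ belongs to $C^r[0,1]$, for an integer $1\le r\le d+1$.
- **(A2)** The knots have bounded mesh ratio, and $J\to\infty$ unless all $h_{kj}$ are polynomials of degree at most $d$.
- **(A3)** Each covariate has a density bounded away from zero and infinity.
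- **(A4)** Each subgroup contains at least $cn$ subjects.
- **(A5)** The true and working covariance matrices have eigenvalues bounded away from zero and infinity.

**Theorem 1** (Theorem 3 of Bo and Zhang). *Assume (A1), (A2) and (A4). Fix $j$ and suppose that*
$$\max_{1\le i\le n}\|\widehat\gamma_{ij}-\gamma_{ij}\|\xrightarrow{P}0. \tag{3}$$
*Then $k$-means with $k=m_j$ satisfies*
$$P(\widehat\Omega_j=\Omega_j)\to1.$$
*The same holds for any nearest-center assignment with at most $m_j$ centers and $Q=o_p(n)$.*

**Remark 1.** The original statement is imprecise in two places.

- It assumes $\|\widehat\gamma_{ij}-\gamma_{ij}\|^2\to0$ without a quantifier on $i$. We read this uniformly, as (3). With convergence for each subject separately, the theorem is false (Case I below).
- Its condition (A4) is printed as $N_g=O(N)$, where $N_g$ and $N$ count the measurements in a subgroup and in the sample. This always holds, and the accompanying text shows that a lower bound on subgroup size is intended. For comparable $n_i$, our (A4) is equivalent to $N_g\asymp N$. In general it is subjects that must be counted (Case II).

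As in the original statement, the estimated partition has $m_j$ cells. We need neither (A3) nor (A5), nor any further relation among $n$, $n_0$ and $J$. The $\widehat\gamma_{ij}$ may come from any sweep or any other estimator, centered or not. The $\gamma_{ij}$ may be replaced by any coefficients that are constant within subgroups and have $L_2$ approximation error tending to zero.

**Remark 2.** The last sentence of Theorem 1 has two consequences. Let $e_*$ be the maximum in (3) and $Q_k$ the minimum of (2), so that $Q_{m_j}\le ne_*^2$.

First, global optimization is unnecessary. Given the data, $k$-means++ has expected objective at most $8(\log k+2)Q_k$ (Arthur and Vassilvitskii, 2007). For $k=m_j$, Markov's inequality shows that its objective is $o_p(n)$.

Second, $m_j$ may be unknown. Let $\widehat k$ minimize $Q_k/n+\lambda k$, where $\lambda\to0$ is positive and $e_*^2=o_p(\lambda)$. Then
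$$Q_{\widehat k}/n+\lambda\widehat k\le e_*^2+\lambda m_j.$$
Hence $Q_{\widehat k}=o_p(n)$ and $P(\widehat k\le m_j)\to1$, and the partition is again recovered. A BIC penalty of order $\log n$ is too small for this purpose (Case III).

To verify (3) for the backfitting algorithm, we add sampling conditions.

- **(B1)** The vectors $X_{it}$ are i.i.d., have pairwise independent coordinates, and are independent of the $u_{it}$.
- **(B2)** For some $q\ge2$, $E|u_{it}|^q\le C$. The $\mathbf V_i$ are nonrandom. The $S_i$, if present, are nonrandom and bounded, with $\lambda_{\min}(n^{-1}\sum_iS_iS_i')\ge c$.
- **(B3)** $\max_i n_i\le Cn_0$, $J\to\infty$ and $J\log^2(nn_0)=o(n_0)$.

**Theorem 2.** *Assume (A1)–(A3), the part of (A5) concerning $\mathbf V_i$, and (B1)–(B3). Suppose that each clustering step for covariate $j$ uses a possibly data-dependent $k\ge m_j$.*

*(i) Uniformly over all sweeps from the second onward,*
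$$\frac1n\sum_{i=1}^n\|\widehat f_{ij}-f_{ij}\|_2^2=O_p(J/n_0+J^{-2r}).$$

*(ii) If also (A4) holds and $n^{2/q}J/n_0\to0$, then (3) holds uniformly over all sweeps.*

**Remark 3.** Part (i) gives the rate in Bo and Zhang's Theorem 2. It allows $J=O(n_0^\varsigma)$ for every $\varsigma<1$, with $n$ as large as any power of $n_0$. It also allows a nondegenerate random intercept, which the bound on the true covariance in (A5) excludes. Some addition to (A1)–(A5) is necessary, because the rate can fail for dependent covariates (Case IV).

## 4 Counterexamples

Let $\phi(x)=\sqrt3(2x-1)$. In all four cases the covariate vectors are i.i.d. with uniform marginals, and the errors are independent $N(0,1)$ variables, independent of the covariates. There is no baseline term, $Z_{it}=0$ and $\mathbf V_i=I$. The components are $f_{ij}=\sigma_i\phi$ with $\sigma_i=\pm1$.

In Cases I–III take $p=1$, $d=1$ and $J=0$. The original theorem permits this, since it only bounds $J$ from above. The mean-zero splines are then the multiples of $\phi$, and up to a common scale factor the algorithm clusters
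$$z_i=\sigma_i+\xi_i/\sqrt{w_i},\qquad w_i=\sum_t\phi(X_{it})^2,$$
where the $\xi_i$ are i.i.d. $N(0,1)$. If $n$ is polynomial in $n_0$, Hoeffding's inequality gives $\max_i|w_i/n_i-1|=o_p(1)$.

***Case I: consistency for each subject is insufficient.*** Take two equal groups and $n_i=T$. Each $z_i-\sigma_i$ tends to zero in probability as $T\to\infty$. For fixed $T$, however, the $z_i$ of each group are i.i.d. with a positive density on $\mathbb R$. If $n=n(T)$ grows fast enough, then with probability tending to one a member of one group lies strictly between two members of the other. Optimal clusters on the line are intervals, so recovery fails.

***Case II: equal numbers of measurements are insufficient.*** Let the positive group have $T^3$ subjects with $T$ visits each, and the negative group $T$ subjects with $T^3$ visits each. Each group has half of the measurements. Condition (3) holds, because $\max_i|\xi_i|=O_p(\sqrt{\log T})$.

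The true partition has objective $T^2(1+o_p(1))$. Since $E(|\xi_i|-\sqrt{2/\pi})^2=1-2/\pi$, the centers $1\pm\sqrt{2/(\pi T)}$ give the smaller objective
$$T^2(1-2/\pi+o_p(1))+O_p(T).$$
Thus the probability of recovery tends to zero.

***Case III: BIC can overselect.*** Take one group and $n=n_i=T$, and use the Gaussian likelihood of the fitted grouped model. Up to a term not depending on $k$,
$$-2\log\widehat L=\sum_iw_i(z_i-\bar z_i)^2,$$
where $\bar z_i$ is the refitted coefficient of the cluster containing $i$. As in Case II, this is $n(1+o_p(1))$ for $k=1$ and at most $n(1-2/\pi+o_p(1))$ for $k=2$. A penalty of order $\log n$ therefore rejects the true value $k=1$ with probability tending to one.

***Case IV: dependent covariates can destroy the rate.*** Take $p=2$, two equal groups, $n_i=T$ and $k=2$. Let the joint density be $1+\theta\phi(x_1)\phi(x_2)$ with $\theta=1/4$. It lies in $[1/4,7/4]$, and $E\{\phi(X_2)\mid X_1\}=\theta\phi(X_1)$, and symmetrically.

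Fix $n$ and $J$, and let $T\to\infty$. By the law of large numbers, the initial fit tends to zero and the first four component updates tend successively to
$$\sigma_i(1+\theta)\phi,\quad \sigma_i(1-\theta^2)\phi,\quad \sigma_i(1+\theta^3)\phi,\quad \sigma_i(1-\theta^4)\phi.$$
Indeed, at each update the subject-level fits have the stated limits. Only the true partition has limiting objective zero, so it is selected with probability tending to one, and the refits have the same limits.

The algorithm therefore stops after two sweeps with probability tending to one, and $\|\widehat f_{i1}-f_{i1}\|_2^2\to\theta^6$ in probability. Now let $n,J\to\infty$ sufficiently slowly with $T$. The error still tends to $\theta^6$, whereas $J/n_0+J^{-2r}\to0$.

## 5 Discussion

Exact recovery follows from the fact that, for data concentrated around a few well-populated points, a small average distance to the nearest center forces a small maximum distance. This fact involves neither the dimension nor the number of centers. It therefore applies to growing spline bases and to every step of backfitting.

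Theorem 1 makes no assumption about dependence between covariates, but our verification of its hypothesis does. Case IV suggests that for dependent covariates the stopping rule should monitor the fitted functions as well as the partitions. We have not analyzed that modification, nor revisited the oracle bound in Bo and Zhang's Theorem 1, which is not needed here.

## Appendix

### A.1 Exact recovery

Fix $j$ and drop it from the notation. Let $e_*=\max_i\|\widehat\gamma_i-\gamma_i\|$, and let $s$ be the size of the smallest subgroup.

**Lemma 1.** *For any finite nonempty set of centers, let $R_i$ be the distance from $\widehat\gamma_i$ to the nearest one, and let $Q=\sum_iR_i^2$. Then*
$$\max_iR_i\le 2e_*+\sqrt{Q/s}.$$

*Proof.* The subgroup of $i$ has at least $s$ members, so one of them, say $i'$, has $R_{i'}^2\le Q/s$. Since $\gamma_i=\gamma_{i'}$,
$$R_i\le\|\widehat\gamma_i-\widehat\gamma_{i'}\|+R_{i'}\le2e_*+\sqrt{Q/s}.\qquad\blacksquare$$

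*Proof of Theorem 1.* Using the $m$ true coefficient vectors as centers shows that the minimum of (2) is at most $ne_*^2=o_p(n)$. It therefore suffices to prove the last assertion. In that setting, Lemma 1 and (A4) give $R_*:=\max_iR_i=o_p(1)$.

We pass from coefficients to functions. By (A2), each $N_l$ has support of length at most $C/(J+1)$, so Jensen's inequality gives
$$\|B'v\|_2^2\le(J+1)\sum_lv_l^2\int_0^1N_l\le C\|v\|^2. \tag{4}$$
Also $\alpha:=\max_i\|f_i-B'\gamma_i\|_2\to0$. In the polynomial case $\alpha=0$. Otherwise, for points $x_l$ in the support of $N_l$, the spline $\sum_lh_k(x_l)N_l$ converges uniformly to $h_k$ by uniform continuity, and still does after its mean is subtracted.

If subjects $i$ and $i'$ share a center, then $\|\gamma_i-\gamma_{i'}\|\le2e_*+2R_*$, and hence
$$\|f_i-f_{i'}\|_2\le C(e_*+R_*)+2\alpha.$$
The right side does not depend on the pair and is $o_p(1)$. With probability tending to one, it is smaller than the distance between any two of the fixed, distinct functions $h_1,\dots,h_m$. Every cluster then lies inside one subgroup. Each of the $m$ subgroups contains at least one cluster, and there are at most $m$ clusters, so $\widehat\Omega=\Omega$. $\blacksquare$

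### A.2 The backfitting estimates

This part is used only for Theorem 2. It relies on the following standard results.

- **Spline bounds** (de Boor, 1978, Chapter XII; DeVore and Lorentz, 1993, Chapter 5). Under (A1) and (A2), each $h_{kj}$ is within $CJ^{-r}$ of a spline in the supremum norm, and $\|B'v\|_2^2\ge c\|v\|^2$ for all $v$. Subtracting the mean of the approximant gives $\|f_{ij}-B'\gamma_{ij}\|_\infty\le CJ^{-r}$.
- **Vector Hoeffding inequality** (Pinelis, 1994, Theorem 3.5). Independent mean-zero Euclidean vectors with $\|\zeta_t\|\le c_t$ satisfy
$$P\Big(\Big\|\sum_t\zeta_t\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_tc_t^2}\Big).$$
- **Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $M_t$ be independent mean-zero $d_1\times d_2$ matrices with $\|M_t\|\le K$. If $\|\sum_tEM_tM_t'\|$ and $\|\sum_tEM_t'M_t\|$ are at most $v$, then
$$P\Big(\Big\|\sum_tM_t\Big\|>x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+Kx/3}\Big).$$

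For each $j$, the coefficients of mean-zero splines form a hyperplane. We use orthonormal coordinates on it, which preserves all distances. The rows of $\mathbf B_{ij}$ become $B_j(X_{itj})'$, where $B_j$ is the projection of $B$ onto the hyperplane. Thus $EB_j(X_{itj})=0$ and $\|B_j(x)\|^2\le J+1$. By (A3), (4) and the spline bounds, $EB_jB_j'$ has eigenvalues in $[c,C]$.

For any vector $w$ independent of $\mathbf B_{ij}$, the vector Hoeffding inequality gives
$$P\big(\|\mathbf B_{ij}'w\|>x\sqrt{J+1}\,\|w\|\ \big|\ w\big)\le2e^{-x^2/2}. \tag{5}$$
Put $L=\log(nn_0)$ and $\rho=\sqrt{JL/n_0}$. By (B3), $\rho\to0$ and $\rho^2=o(\sqrt{J/n_0})$.

**Lemma 2.** *Let $\mathbf D_i=(\mathbf 1,\mathbf B_{i1},\dots,\mathbf B_{ip})$. Under the conditions of Theorem 2, with probability tending to one the following hold for all $i$ and all $j\ne l$:*

*(a) the eigenvalues of $\mathbf D_i'\mathbf D_i/n_i$ lie in $[c,C]$;*

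*(b) $\|\mathbf B_{ij}'\mathbf V_i^{-1}\mathbf B_{il}\|\le Cn_0\rho$.*

*Proof.* For matrices with dimensions $O(n_0)$, Bernstein's inequality gives the bound $C(\sqrt{vL}+KL)$ outside an event of probability $O((nn_0)^{-2})$. Each exceptional event below has probability of this order, so a union bound over $i,j,l$ finishes the proof.

(a) The rows $D_t'$ of $\mathbf D_i$ are i.i.d. with $\|D_t\|^2\le CJ$. By centering and pairwise independence, $ED_tD_t'$ is block diagonal with eigenvalues in $[c,C]$. Apply Bernstein's inequality to $D_tD_t'-ED_tD_t'$ with $K=CJ$ and $v=CJn_0$. It shows that $\mathbf D_i'\mathbf D_i/n_i$ is within $C(\rho+\rho^2)=o(1)$ of its mean.

(b) Let $H=\mathbf V_i^{-1}\mathbf B_{il}$ have rows $H_t'$. Outside an exceptional event,
$$\|H\|^2\le Cn_0,\qquad\max_t\|H_t\|\le C\sqrt{JL}.$$
The first bound follows from (a), and the second from (5) applied to the columns of $\mathbf V_i^{-1}$.

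Condition on an $H$ satisfying these bounds. By (B1), the matrices $M_t=B_j(X_{itj})H_t'$ are independent with mean zero, and we may take $K=CJ\sqrt L$. The two variance terms are at most $C\operatorname{tr}(H'H)$ and $(J+1)\|H\|^2$, so we may take $v=CJn_0$. The resulting bound is $Cn_0\rho(1+\sqrt{JL^2/n_0})\le Cn_0\rho$. $\blacksquare$

*Proof of Theorem 2.* Work on the event of Lemma 2. There $G_{ij}=\mathbf B_{ij}'\mathbf V_i^{-1}\mathbf B_{ij}$ has eigenvalues in $[cn_0,Cn_0]$. Denote the current errors by
$$e_{ij}=\|\widehat\gamma_{ij}-\gamma_{ij}\|,\qquad\delta_{ij}=\|\bar\gamma_{ij}-\gamma_{ij}\|.$$
For a vector indexed by subjects, put $|x|_2=(n^{-1}\sum_ix_i^2)^{1/2}$ and $|x|_\infty=\max_i|x_i|$. We prove both parts together, with $|\cdot|$ meaning $|\cdot|_2$ for (i) and $|\cdot|_\infty$ for (ii).

*Initial fit.* GLS is an orthogonal projection in the weighted inner product. The sum of squares of the initial fitted values is therefore at most $C\sum_i\|\mathbf Y_i\|^2=O_p(nn_0)$. By Lemma 2(a) and (B2), $\widehat\beta$ and the starting coefficients have norm $O_p(1)$. The $\gamma_{ij}$ are bounded by the spline bounds. Hence the initial value $\Delta_0$ of $\max_{i,j}\delta_{ij}$ is $O_p(1)$.

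*Subject-level fit.* The normal equations give
$$G_{ij}(\widehat\gamma_{ij}-\gamma_{ij})=\mathbf B_{ij}'\mathbf V_i^{-1}\Big\{\mathbf u_i+\mathbf 1S_i'(\beta-\widehat\beta)+\mathbf a_i+\sum_{l\ne j}\mathbf B_{il}(\gamma_{il}-\bar\gamma_{il})\Big\},$$
where the approximation error $\mathbf a_i$ has entries $O(J^{-r})$. By Lemma 2,
$$e_{ij}\le C\eta_{ij}+C\rho\sum_{l\ne j}\delta_{il}, \tag{6}$$
where
$$\eta_{ij}=\frac{\|\mathbf B_{ij}'\mathbf V_i^{-1}\mathbf u_i\|+\|\widehat\beta-\beta\|\,\|\mathbf B_{ij}'\mathbf V_i^{-1}\mathbf 1\|}{n_0}+J^{-r}$$
is the same in every sweep. By (B2), $E\|\mathbf u_i\|^q\le Cn_0^{q/2}$. Integrating (5) then shows that both norms involving $\mathbf B_{ij}$ have $q$th moment at most $C(Jn_0)^{q/2}$. Markov's inequality gives
$$|\eta_{\cdot j}|_2=O_p\big(\sqrt{J/n_0}+J^{-r}\big),\qquad|\eta_{\cdot j}|_\infty=O_p\big(n^{1/q}\sqrt{J/n_0}+J^{-r}\big). \tag{7}$$

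*Clustering and refitting.* Since $k\ge m_j$, comparison with the true centers gives $Q\le\sum_ie_{ij}^2$. Thus the distances $R_i$ to the assigned centers satisfy $|R|\le C|e_{\cdot j}|$. This is immediate for $|\cdot|_2$, and follows from Lemma 1 and (A4) for $|\cdot|_\infty$.

On a cluster $A$ with center $\mu$, the refitted coefficient is
$$\Big(\sum_{i\in A}G_{ij}\Big)^{-1}\sum_{i\in A}G_{ij}\widehat\gamma_{ij}.$$
Its distance from $\mu$ is at most $C$ times the average of $R_i$ over $A$. Averaging within clusters increases neither norm. By the triangle inequality, the updated errors satisfy $|\delta_{\cdot j}|\le C|e_{\cdot j}|$.

*Iteration.* Put $\eta=\max_j|\eta_{\cdot j}|$. Combining the last bound with (6), every update satisfies
$$|\delta_{\cdot j}|\le C_1\eta+\kappa\max_{l\ne j}|\delta_{\cdot l}|,\qquad\kappa=C_1\rho,$$
for a fixed constant $C_1$, the maximum being zero if $p=1$. Eventually $\kappa\le1/2$.

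Suppose that all current errors $|\delta_{\cdot l}|$ are at most $2C_1\eta+\kappa^{\nu-1}\Delta_0$. An update then produces an error at most $2C_1\eta+\kappa^\nu\Delta_0$, and in particular preserves the former bound. By induction, after $\nu$ sweeps,
$$\max_j|\delta_{\cdot j}|\le2C_1\eta+\kappa^\nu\Delta_0. \tag{8}$$

For $\nu\ge2$ we have $\kappa^\nu\le\kappa^2=o(\sqrt{J/n_0})$. Part (i) now follows from (7), (8) and $\|\widehat f_{ij}-f_{ij}\|_2\le C(\delta_{ij}+J^{-r})$.

For part (ii), the same induction bounds every current error by $2C_1\eta+\Delta_0$. Then (6) and (7) give
$$\max_ie_{ij}\le C(\eta+\rho\Delta_0)=o_p(1)$$
simultaneously at all updates. $\blacksquare$
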